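\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\UCB}{\operatorname{UCB}}
\newcommand{\LCB}{\operatorname{LCB}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\RUCB}{\textsc{Ratchet-UCB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Sequential Hiring from an Open Labor Market:\\
Minimax Regret When Dismissed Workers Do Not Return}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm staffs $m$ positions from a pool of applicants that changes every period. Productivity depends on observable features and is learned only on the job. Hiring is costly and delayed, and a worker who is rejected or dismissed never returns, so each experiment can cause a permanent loss. We measure regret against the best $m$ workers who have applied so far, and we develop a policy, \RUCB, that limits how far experiments can erode the workforce. With $d$ worker types and applicants drawn from an unknown distribution, the minimax regret over a sufficiently long horizon $T$ is
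\[
\tilde\Theta\big(\sqrt{dmT}+T\min\{1,d/m\}\big).
\]
The second term is the price of irreversibility. It decreases with firm size, and it is dominated by the ordinary bandit rate once $m$ exceeds $(dT)^{1/3}$. When the pool changes arbitrarily, the loss per period depends on $m$ and $T$ only through logarithms, and this rate is also optimal up to logarithms. In contrast, keeping the workers with the highest upper confidence bounds can lose a quarter of all output forever. The upper bounds extend to linear features.
\end{abstract}

\noindent{\it Keywords:} hiring, changing pool, irreversible decisions, contextual bandit, minimax regret.

\section{Introduction}
Firms that staff through agencies and platforms seldom face a fixed list of candidates. New applicants appear daily, and those who are turned down or let go find other work. A firm can keep the workers it has, but it cannot count on getting anyone back.

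\citet{lee} introduced a bandit model of contingent hiring with costly and delayed replacements. Their pool is a fixed list of moderate size, and any worker can be rehired after a delay of bounded mean. They leave open the case of a large or unbounded pool that changes over time, and they propose describing its workers by features. This paper solves that problem for worker types, up to logarithms, and gives the corresponding guarantees for linear features.

To see the difficulty, consider a fully staffed warehouse that receives an application from someone with an unfamiliar background. Trying the applicant means dismissing a proven worker. If the trial fails, the position stays weak until another good applicant happens to appear. If the firm declines, it may have lost the best worker it will ever see. The usual analysis of contextual bandits charges a mistake to the period in which it is made, whereas here either mistake may be paid for until the end of the horizon. How much does learning cost when every experiment requires giving up a worker for good?

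\subsection{Motivation for the Modeling Framework}
{\bf Turnover of the pool.} We take the least favorable form of turnover. An applicant can be approached only in the period of application, and nobody can be recalled. A policy for this case remains feasible when workers stay in the pool longer.

{\bf Choice of benchmark.} Comparing the firm with the best team currently available to it would forgive every worker it has lost. We instead compare it with the best $m$ workers who have ever applied. No policy can beat this benchmark, even with known productivities, free recall, and no frictions.

\subsection{Main contributions}
{\bf Modeling contributions.} We formulate hiring from an open pool with features, replacement costs, and random delays, and we identify the price of irreversibility. For a stationary market it is $d$ times an effective search time $W$, up to logarithms and for $d\le m$. However rare good workers are, $W\le T/m$. Hence worst-case \emph{total} regret falls as the firm grows, until it reaches the rate of an ordinary bandit. For an arbitrary sequence of $k$ applicants per period, the optimal loss per period without delays is $\tilde\Theta(\min\{m,k+\sqrt{dk}\})$, again for $d\le m$.

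{\bf Methodological contributions.} The policy and its analysis rest on three ideas.

First, the policy keeps a hiring bar that never falls. A worker whose upper confidence bound is below the bar is normally judged by the lower bound. Failed experiments therefore vacate the positions used by later ones, and permanent losses do not accumulate. They are governed by how many uncertain workers are held \emph{at one time}.

Second, each applicant receives a tolerance proportional to the unresolved uncertainty already in the workforce. This caps the number of simultaneous experiments at every level of risk. Since the tolerance is set before the applicant is examined, its cost can be averaged over applicants.

Third, we show that only $O(\log\log T)$ positions can ever be far below the bar, and that these are repaired quickly. The bar rises well above a quality level only after nearly $m$ workers of that quality have applied, and then such workers cannot be very rare.

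The closest work is \citet{lee}. We take from it the frictions, the separation of the target and active workforces, and the version of its model in which the outgoing worker is chosen when the incoming one becomes available. Its analysis relies on recall and does not apply here. Our confidence sets and their update rule are those of \citet{abbasi}.

Section~\ref{sec:lit} discusses related work. Section~\ref{sec:model} gives the model, Section~\ref{sec:policy} the policy, and Section~\ref{sec:theory} the guarantees. Section~\ref{sec:end} lists what remains open. The appendices contain all proofs.

\section{Literature Review}\label{sec:lit}
\subsection{Learning-Based Hiring and Online Selection}
Hiring from a stream \citep{broder} and selection with free disposal \citep{feldman} feature irreversible rejections, but quality is observed on arrival. \citet{arlotto} learn quality on the job in a Bayesian model with an unlimited supply of ex ante identical workers. \citet{kim} prove prophet inequalities for stopping with noisy rewards and an unknown linear model. In our problem, information comes only from workers who occupy a position.

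\subsection{Multi-Armed Bandit Learning}
{\bf Multiple plays, features, and switching costs.} Multi-play bandits with switching costs go back to \citet{agrawal}. With linear features and $m$ plays per period, regret $\tilde O(d\sqrt{mT}+dm)$ is attainable \citep{takemura}. These models do not let the learner's choices destroy future options.

{\bf Large and changing sets of arms.} Infinite-armed \citep{berry,wang} and mortal \citep{chakrabarti} bandits rely on assumptions about the distribution of arm quality. We need no such assumption.

{\bf Bandits without recall.} \citet{farias} give a constant-factor approximation for a Bayesian bandit in which a dropped arm cannot be resumed. \citet{roy}, \citet{maiti}, and \citet{agarwal} study arms presented as a stream. Their learner plays one arm at a time and controls when the stream advances. Our firm must wait for applicants and must employ every worker it retains. To our knowledge, the term $dT/m$ has not appeared before.

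\section{Problem Formulation}\label{sec:model}
\subsection{Problem Statement: Hiring from an Open Pool}
A firm has $m$ positions and a known horizon $T\ge3$. In each period $k$ new workers apply. We number them $i=1,\dots,kT$, so that $i$ applies in period $t(i):=\lceil i/k\rceil$.

Applicant $i$ has an observed feature vector $x_i\in\mathbb R^d$ with $\|x_i\|\le1$. The mean output is $\mu_i=\langle\theta,x_i\rangle\in[0,1]$, where $\theta$ is unknown. In the \emph{type model}, the features are standard basis vectors and $\theta\in[0,1]^d$. In the \emph{linear model}, the features are general and $\|\theta\|\le1$.

If employed in period $t$, worker $i$ produces $X_t^{(i)}$, where $X_t^{(i)}-\mu_i$ is centered and $1$-sub-Gaussian. The worker also has a delay $\omega_i\in\{0,1,\dots\}$ with $\E[\omega_i\mid x_i]\le\bar\omega$. Given the features, all outputs and delays are independent, and their laws depend only on the worker's own features.

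The market is \emph{stationary} if the $x_i$ are i.i.d.\ from an unknown distribution. It is \emph{arbitrary} if they form any fixed sequence.

\subsection{Worker Availability and Replacement Frictions}
The positions are initially vacant. We represent this by a set $A_0$ of $m$ placeholders with zero features and zero output. Period $t$ has three stages.
\begin{enumerate}
\item The firm sees the new applicants and makes offers to any of them, paying $c\ge0$ per offer. The others leave.
\item Each offer holder with $t(i)+\omega_i=t$ becomes available. The firm either gives this worker a position, dismissing its occupant, or lets the worker go.
\item The resulting \emph{active workforce} $A_t$ produces, and the firm observes each member's output.
\end{enumerate}
A worker who leaves at any stage never returns.

\subsection{Objective}
Let $A_t^*$ consist of the $m$ workers with the highest means among the placeholders and the first $kt$ applicants. Placeholders rank last, and other ties are broken by independent uniform labels. Write $\mu(A):=\sum_{i\in A}\mu_i$. The \emph{shortfall} and the regret are
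\[
D_t:=\mu(A_t^*)-\mu(A_t)\ge0,\qquad
\Regret(T):=\E\sum_{t=1}^TD_t+c\,\E[\text{number of offers}].
\]
The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(dkmT)$.

\section{Ratchet-UCB: A Learning-Based Policy}\label{sec:policy}
The natural first attempt is to retain the $m$ workers with the highest upper confidence bounds. This can fail badly, because a long series of slightly worse newcomers can each look slightly better than the last.

\begin{proposition}[Failure of plain optimism]\label{prop:naive}
Consider the type model with $k=1$, $d=m+1$, no delays, and no noise. Suppose the firm keeps, in every period, the $m$ workers with the highest value of $\bar\mu+\sqrt{\log T/n}$. Here $\bar\mu$ and $n$ are the sample mean and sample size of the worker's type, and vacancies have value $0$. Then some sequence of applicants gives $D_t=m/4$ for all $t\ge m(m+1)$.
\end{proposition}

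On the same sequence, Theorem~\ref{thm:arb} gives our policy a shortfall of $\tilde O(\sqrt m)$.

\subsection{Productivity Estimates and Learning Cycles}
Let $\Lambda:=\log(1+mT)$ and
\[
V_t:=I+\sum_{s<t}\sum_{i\in A_s}x_ix_i^\top,\qquad
\hat\theta_t:=V_t^{-1}\sum_{s<t}\sum_{i\in A_s}x_iX_s^{(i)}.
\]
Set $\beta:=1+\sqrt{3\Lambda+2\log d}$ in the type model and $\beta:=1+\sqrt{(d+2)\Lambda}$ in the linear model.

The first \emph{cycle} starts in period $1$. A new one starts whenever $\det V_t$ exceeds twice its value at the start of the current cycle. Each feature vector $x$ has an interval $[\LCB_t(x),\UCB_t(x)]$, equal to $[0,1]$ before period $1$. When a cycle starts in period $\tau$, the new endpoints are the projections of
\[
\langle\hat\theta_\tau,x\rangle\pm\beta\sqrt{x^\top V_\tau^{-1}x}
\]
onto the previous interval. The intervals are thus nested, and they are constant within a cycle. Their \emph{width} is $w_t(x):=\UCB_t(x)-\LCB_t(x)$.

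\begin{lemma}\label{lem:conf}
Let $\cG$ be the event that $\LCB_t(x_i)\le\mu_i\le\UCB_t(x_i)$ for all $i$ and $t$. Then $\Prob(\cG^c)\le1/(mT)$. On every sample path there are at most $J:=3d\Lambda$ cycles, and
\begin{equation}\label{eq:Gamma}
\sum_{t=1}^T\sum_{i\in A_{t-1}}w_t(x_i)^2\le\Gamma:=8\beta^2d\Lambda .
\end{equation}
\end{lemma}

Thus $\Gamma=\tilde O(d)$ for types and $\Gamma=\tilde O(d^2)$ for linear features. Our upper bounds use the productivity model only through nestedness and Lemma~\ref{lem:conf}. They hold for any other model whose confidence intervals have these properties.

\subsection{Tolerance and Scoring Rules}
The policy has one parameter $\gamma\in(0,\infty]$. It maintains a \emph{target workforce} $U$ of size $m$ and screens applicants one at a time.

{\bf Tolerance.} Each applicant receives a permanent tolerance $h_i$, and placeholders have tolerance $0$. Worker $j$ is \emph{unresolved} in period $t$ if $w_t(x_j)>h_j$. Let $\rho:=\lceil\log_2T\rceil$. Before examining applicant $i$, the policy sets $h_i$ to the smallest element of $\{2^{-\rho},\dots,\frac12,1\}$ that is at least
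\begin{equation}\label{eq:tol}
\min\Big\{1,\ \frac1\gamma\sum_{j\in U\text{ unresolved}}w_t(x_j)^2\Big\}.
\end{equation}

{\bf Score.} Given the current bar $b$, the score of worker $j$ is
\begin{equation}\label{eq:score}
\begin{cases}
\UCB_t(x_j)&\text{if $j$ is unresolved and either }\UCB_t(x_j)\ge b\text{ or }w_t(x_j)>2\gamma,\\
\LCB_t(x_j)&\text{otherwise.}
\end{cases}
\end{equation}
The clause $w_t(x_j)>2\gamma$ lets the firm repair a weak position with an applicant about whom little is known.

\subsection{Selection Rule}
Each applicant is added to the target, and the member with the lowest score is removed. The lowest remaining score is the \emph{floor}. At the start of each cycle, the bar is raised to the highest floor seen so far.

\begin{algorithm}[ht]
\caption{\RUCB}
\begin{algorithmic}[1]
\State $U\gets A_0$ and $b\gets0$
\For{$t=1,\dots,T$}
\If{a cycle starts in period $t$}
\State Update the intervals, and raise $b$ to the highest floor recorded so far
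\EndIf
\For{$i=k(t-1)+1,\dots,kt$}
\State Set $h_i$ by \eqref{eq:tol} and add $i$ to $U$
\State Remove the member of lowest score \eqref{eq:score}, choosing the latest arrival in a tie
\State Record the floor $z_i$
\EndFor
\State Make offers to this period's applicants who are still in $U$
\State Let each newly available member of $U$ replace an active worker outside $U$
\State Release the other newly available workers, and observe the outputs
\EndFor
\end{algorithmic}
\end{algorithm}

The replacement step is always possible because both workforces have size $m$. The policy does not need to know $c$, $\bar\omega$, or the distribution of applicants.

\section{Theoretical Guarantee}\label{sec:theory}
For a stationary market, let $p(v):=\Prob(\mu_1\ge v)$ and let $\mu^*$ be the essential supremum of $\mu_1$. Applicants of quality at least $v$ arrive at rate $kp(v)$. Define the \emph{effective search time}
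\[
W:=\int_0^{\mu^*}\min\Big\{\frac1{kp(v)},\frac Tm\Big\}\,dv\ \le\ \frac Tm .
\]
We begin with lower bounds. Throughout, $C_0,C_1,C_2$ are positive universal constants.

\begin{proposition}[Minimax lower bounds]\label{prop:lower}
Let $d\ge3$ and $T\ge4096m$, and fix any policy. Each of the following holds in some stationary market without delays.
\begin{enumerate}
\item[(i)] In either model, for any given $W_0\in(0,T/m]$: outputs are noiseless, $W\le W_0$, and $\Regret(T)\ge C_0\min\{d,m\}W_0$.
\item[(ii)] In either model, if $d\le mT$ and $4dm\le kT$: $\Regret(T)\ge C_0\sqrt{dmT}$.
\item[(iii)] In the linear model, if $4d^2\le mT$ and $k\ge m^22^d$: $\Regret(T)\ge C_0d\sqrt{mT}$.
\end{enumerate}
\end{proposition}

Our main result matches these bounds.

\begin{theorem}[Regret in stationary markets]\label{thm:main}
Let $\gamma<\infty$ and $K:=\lceil\log_2\log_2(4+1/\gamma)\rceil$. In every stationary market, \RUCB\ satisfies
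\[
\Regret(T)\le C_1K^3\Big[\Lambda\Big(\gamma T+\frac{m\Gamma}\gamma\Big)+\min\{T,JW\}+(1+c+\bar\omega)\,mJ\Lambda^2\log(kT)\Big].
\]
With $\gamma=\sqrt{m\Gamma/T}$, the regret in the type model is therefore
\begin{equation}\label{eq:main}
\tilde O\Big(\sqrt{dmT}+\min\{T,dW\}+(1+c+\bar\omega)\,dm\Big).
\end{equation}
In the linear model the same bound holds with first term $d\sqrt{mT}$.
\end{theorem}

Combining \eqref{eq:main} with Proposition~\ref{prop:lower}(i) at $W_0=T/m$ and with part (ii) gives the minimax rate.

\begin{corollary}\label{cor:minimax}
Let $d\ge3$ and $T\ge4096(1+c+\bar\omega)^2dm$. For every $k$, the minimax regret over stationary markets in the type model is
\[
\tilde\Theta\Big(\sqrt{dmT}+T\min\Big\{1,\frac dm\Big\}\Big).
\]
\end{corollary}

{\bf Explanation of regret.} The first term of \eqref{eq:main} would be paid even if every type were always available. The second is the price of irreversibility: about one search for a replacement per dimension learned. It is present even without noise. The third collects the costs and delays, which enter linearly and interact with $T$ only through logarithms.

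{\bf Firm size.} Fix $d$ and the frictions, and let $T$ be large. Up to logarithms, the minimax regret is $T$ for $m\le d$. It then falls like $dT/m$ and reaches $(dT)^{2/3}$ at $m=(dT)^{1/3}$. Larger firms learn at the same rate as if no decision were irreversible.

{\bf Instance-dependent regret.} Small firms also learn well in many markets. If the best quality has probability $p^*>0$, then $W\le1/(kp^*)$. If quality is uniform on $[0,1]$, then $W\le(1+\log(kT))/k$. If $p(v)\ge\kappa(\mu^*-v)^2$, then $W\le2\sqrt{T/(\kappa km)}$. In each case the regret grows as $\tilde O(\sqrt T)$, even for $m=1$.

{\bf Arbitrary markets.} Without stationarity, a lost worker may never be matched again, so some permanent shortfall is unavoidable.

\begin{proposition}[Lower bound for arbitrary markets]\label{prop:arb}
Consider the type model with $3\le d\le m+2$ and no delays. For every policy, there is an instance with $\E D_t\ge C_0\min\{m,k+\sqrt{dk}\}$ for all $t\ge2\lceil m/k\rceil$.
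\end{proposition}

\begin{theorem}[Shortfall in arbitrary markets]\label{thm:arb}
With $\gamma=\infty$, \RUCB\ satisfies, for every sequence of applicants and every $t\le T$,
\[
\E D_t\le\sqrt{2k\Gamma}\,\log m+C_2k(1+\bar\omega)\log T .
\]
\end{theorem}

Offers cost at most $ck$ per period. A large firm therefore loses the output of only a few positions, however the pool changes. For types without delays, the bound matches Proposition~\ref{prop:arb} up to logarithms, since $D_t\le m$ always.

\section{Concluding Remarks}\label{sec:end}
Learning on the job does not require the ability to rehire. A rising bar and a cap on simultaneous experiments reduce the price of irreversibility to its minimax value, and that value decreases with the size of the firm.

Several questions remain. We do not claim that the friction term in \eqref{eq:main} is optimal for horizons shorter than those in Corollary~\ref{cor:minimax}. For linear features and small $k$, the statistical terms of our upper and lower bounds differ by a factor $\sqrt d$. The two theorems use different values of $\gamma$. Finally, we let the firm release a worker whose offer has been paid for, and we assume that features determine mean output. Binding offers and persistent individual effects would need further ideas.

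\newpage
\appendix
\noindent{\Large Appendices: Proofs}

\section{Notation and Structure for Proofs}
\emph{Step} $n$ is the screening of applicant $n$. Let $U^n$ be the target after this step, and let $U_t:=U^{kt}$. Applicant $n$ is \emph{admitted} if $n\in U^n$. Put $b_0:=0$ and $b_n:=\max_{i\le n}z_i$.

A cycle that starts in period $\tau$ uses the bar $b=b_{k(\tau-1)}$. Scores are constant within a cycle. The target therefore holds the $m$ highest scores among its members at the start of the cycle and the cycle's applicants so far. In particular, the floor does not decrease within a cycle, and
\begin{equation}\label{eq:bar}
b_n=\max\{b,z_n\}.
\end{equation}

Let $P_t$ count the offer holders with $t(i)\le t<t(i)+\omega_i$. Members of the target are never dismissed, so every worker in $U_t\setminus A_t$ is counted by $P_t$. For the same reason,
\begin{equation}\label{eq:pending}
\text{if $j$ is in the target during period $t$ and $j\notin A_{t-1}$, then }t(j)\le t\le t(j)+\omega_j .
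\end{equation}

Appendix~\ref{app:path} contains the pathwise arguments. Appendices~\ref{app:switch} and~\ref{app:sampling} prove Theorem~\ref{thm:main}, and Appendix~\ref{app:arb} proves Theorem~\ref{thm:arb}.

\section{Bounding the Permanent Losses}\label{app:path}
\begin{lemma}[Few simultaneous experiments]\label{lem:few}
Let $\gamma<\infty$ and $\epsilon>0$. After any step, the number of unresolved members of the target with width above $\epsilon$ is at most
\[
q(\epsilon):=K+\frac{8\gamma}\epsilon\,\ind{\epsilon<2\gamma}.
\]
\end{lemma}
\begin{proof}
List the unresolved members in order of arrival, with current widths $y_1,y_2,\dots$. When the $j$th arrived, the earlier ones were in the target. They were unresolved and at least as wide as they are now. The tolerance of the $j$th is below $y_j\le1$, so \eqref{eq:tol} gives
\[
y_j>\frac1\gamma\sum_{l<j}y_l^2 .
\]

Suppose that $r\ge1$ of the widths lie in $(a,2a]$, where $a<2\gamma$. The last of them gives $2a>(r-1)a^2/\gamma$, so $r<1+2\gamma/a<4\gamma/a$. Sum over the values $a=\epsilon,2\epsilon,4\epsilon,\dots$ that are below $2\gamma$. This shows that at most $8\gamma/\epsilon$ widths lie in $(\epsilon,2\gamma]$.

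Now suppose that $r\ge1$ widths exceed $2\gamma$. Along these, each ratio $y/\gamma$ exceeds the square of the previous one. Hence $2^{2^{r-1}}<1/\gamma$, and so $r\le K$.
\end{proof}

The next lemma explains why losses do not accumulate.

\begin{lemma}[Ratchet]\label{lem:ratchet}
Let $0<\epsilon\le2\gamma$. Suppose that, after every step, at most $q$ unresolved members of the target have width above $\epsilon$. Then, after every step $n$, at most $q$ members of $U^n$ have $\LCB<b_n-\epsilon$.
\end{lemma}
\begin{proof}
We use induction on $n$. The claim is trivial for $n=0$. Call a worker \emph{low} at step $n$ if the worker's current $\LCB$ is below $b_n-\epsilon$.

\emph{Case 1: $z_n\ge b_n-\epsilon$.} A low member of $U^n$ has score at least $z_n$, which exceeds its $\LCB$. It is therefore scored by its $\UCB$ and is unresolved. By \eqref{eq:score}, either its width exceeds $2\gamma\ge\epsilon$, or its $\UCB$ is at least $\max\{b,z_n\}=b_n$. In both cases its width exceeds $\epsilon$. There are at most $q$ such members.

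\emph{Case 2: $z_n<b_n-\epsilon$.} Then $b_n=b_{n-1}$. Lower bounds never decrease, so at most $q$ members of $U^{n-1}$ are low at step $n$. The removed worker has $\LCB\le z_n$ and is low. Step $n$ thus adds at most one low worker and removes one.
\end{proof}

In an arbitrary market, set $\mu^*:=1$. In both kinds of market, let $\lambda_t:=\min\{b_{kt},\mu^*\}$.

\begin{lemma}[Shortfall decomposition]\label{lem:decomp}
On $\cG$, almost surely,
\[
D_t\le P_t+\sum_{i\in A_t^*}h_i+\sum_{i\in U_t}(\lambda_t-\mu_i)^+ .
\]
\end{lemma}
\begin{proof}
Suppose $i$ was removed at a step $n\le kt$. Its score was then at most $z_n\le b_{kt}$. If it was scored by its $\UCB$, then $\mu_i\le b_{kt}$. If it was not unresolved, its width was at most $h_i$, so $\mu_i\le b_{kt}+h_i$. In the remaining case its $\UCB$ was below the bar, and again $\mu_i\le b_{kt}$. Since also $\mu_i\le\mu^*$, every removed worker has $\mu_i\le\lambda_t+h_i$.

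The sets $A_t^*\setminus U_t$ and $U_t\setminus A_t^*$ have equal size, and the first contains only removed workers. Thus
\[
\mu(A_t^*)-\mu(U_t)=\sum_{i\in A_t^*\setminus U_t}(\mu_i-\lambda_t)+\sum_{i\in U_t\setminus A_t^*}(\lambda_t-\mu_i)
\le\sum_{i\in A_t^*}h_i+\sum_{i\in U_t}(\lambda_t-\mu_i)^+ .
\]
Finally, $\mu(U_t)-\mu(A_t)\le|U_t\setminus A_t|\le P_t$.
\end{proof}

\section{Bounding the Switching Regret}\label{app:switch}
In this appendix and the next, the market is stationary and $\gamma<\infty$. Let $\cF_i$ be generated by the features, delays, labels, and all potential outputs of applicants $1,\dots,i$. The tolerance $h_i$, and the cycle, bar, and intervals in force at step $i$, are $\cF_{i-1}$-measurable. Applicants $i,i+1,\dots$ are independent of $\cF_{i-1}$. Put
\[
M:=J(\rho+1)\big(1+\log(kT)\big).
\]

\begin{lemma}[Number of admissions]\label{lem:adm}
The expected number of admitted applicants is at most $mM$. For $\epsilon>0$, the expected number who are admitted while unresolved and of width above $\epsilon$ is at most $q(\epsilon)M$.
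\end{lemma}
\begin{proof}
We use the classical count of records. Call a term of a sequence an \emph{$r$-record} if fewer than $r$ earlier terms are at least as large. Among any $j$ numbers, at most $r$ have fewer than $r$ others that are at least as large. By exchangeability, the $j$th term of an i.i.d.\ sequence is an $r$-record with probability at most $r/j$. The first $kT$ terms thus contain at most $r(1+\log(kT))$ such records in expectation.

Group the applicants by cycle and tolerance. There are at most $J(\rho+1)$ groups. Whether $i$ belongs to a given group is $\cF_{i-1}$-measurable. Hence, given the history at the start of the cycle, the features in a group form an initial segment of an i.i.d.\ sequence. The scores in the group are a fixed function of these features.

Suppose $i$ is admitted. Let $j<i$ be an applicant of the same cycle whose score is at least that of $i$. If $j$ had been removed before step $i$, the floor would be at least the score of $i$, and the tie rule would remove $i$. The tie rule also prevents the removal of $j$ at step $i$. So $j\in U^i$. There are fewer than $m$ such $j$, which makes $i$ an $m$-record of its group. This proves the first claim.

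For the second claim, consider a group with tolerance $h$. Replace the score by $-1$ for features of width at most $\max\{\epsilon,h\}$. Suppose $i$ is admitted with a larger width. Then $i$ and all earlier group members with at least its modified score lie in $U^i$, are unresolved, and have width above $\epsilon$. By Lemma~\ref{lem:few}, $i$ is a $\lfloor q(\epsilon)\rfloor$-record of the modified scores.
\end{proof}

Only admitted applicants receive offers. The admission of $i$ is determined by $\cF_{i-1}$ and $x_i$, and given these, $\omega_i$ has mean at most $\bar\omega$. Lemma~\ref{lem:adm} and \eqref{eq:pending} therefore give
\begin{equation}\label{eq:fric}
\E[\text{offers}]\le mM,\qquad
\E\sum_tP_t\le\bar\omega mM,\qquad
\E\sum_t|U_t\setminus A_{t-1}|\le(1+\bar\omega)mM .
\end{equation}

\section{Bounding the Sampling Regret}\label{app:sampling}
\subsection{The Cost of the Tolerances}
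Let $\bar h_t$ be the largest tolerance assigned in period $t$, and let $H:=\E\sum_t\bar h_t$.

\begin{lemma}\label{lem:H}
We have $H\le1+2\Gamma/\gamma+18K(1+\bar\omega)M$.
\end{lemma}
\begin{proof}
Let $\mathcal N$ be the set of applicants admitted while unresolved, and let $y_j$ be the width of $j$ on arrival. Every unresolved member of the target belongs to $\mathcal N$. By \eqref{eq:tol}, \eqref{eq:pending}, and the subadditivity of $\min\{1,\cdot\}$,
\[
\bar h_t\le\frac1T+\frac2\gamma\sum_{j\in A_{t-1}}w_t(x_j)^2
+2\sum_{j\in\mathcal N}\min\Big\{1,\frac{y_j^2}\gamma\Big\}\ind{t(j)\le t\le t(j)+\omega_j}.
\]
By \eqref{eq:Gamma}, the first two terms sum over $t$ to at most $1+2\Gamma/\gamma$. Given $\cF_{j-1}$ and $x_j$, the indicator of $j$ sums to at most $1+\bar\omega$ in expectation. Finally, Lemma~\ref{lem:adm} and $K\ge2$ give
\[
\E\sum_{j\in\mathcal N}\min\Big\{1,\frac{y_j^2}\gamma\Big\}
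\le M\int_0^{\min\{1,\sqrt\gamma\}}\frac{2\epsilon}\gamma\,q(\epsilon)\,d\epsilon
\le(K+16)M\le9KM.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:top}
Let $r\ge1$. For each $t$, let $S_t$ be a random set of at most $r$ applicants from $\{1,\dots,kt\}$. Suppose each $i\in S_t$ is among the $r$ best of applicants $i,\dots,kt$. Then
\[
\E\sum_t\sum_{i\in S_t}h_i\le r(2+\log T)H .
\]
\end{lemma}
\begin{proof}
Members of $S_t$ who applied in period $t$ contribute at most $r\bar h_t$, for an expected total of $rH$. Now let $t>t(i)$. Given $\cF_{i-1}$, applicant $i$ is among the $r$ best of $i,\dots,kt$ with probability at most $r/(k(t-t(i)))$. Since $h_i$ is $\cF_{i-1}$-measurable, these terms contribute at most $(r/k)(1+\log T)\,\E\sum_ih_i$. It remains to note that $\E\sum_ih_i\le kH$.
\end{proof}

\subsection{Repairing the Weak Positions}
On $\cG$, a worker with $\mu_i<\lambda_t-\epsilon$ has $\LCB_t(x_i)<b_{kt}-\epsilon$. For $\epsilon\le2\gamma$, Lemmas~\ref{lem:few} and~\ref{lem:ratchet} show that $U_t$ contains at most $q(\epsilon)$ such workers. Define
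\[
Y_t:=\sum_{i\in U_t}(\lambda_t-2\gamma-\mu_i)^+ .
\]
On $\cG$ this sum has at most $K$ nonzero terms. Splitting the integral below at $2\gamma/m$, we also obtain
\begin{equation}\label{eq:shallow}
\sum_{i\in U_t}(\lambda_t-\mu_i)^+\le\int_0^{2\gamma}\min\{m,q(\epsilon)\}\,d\epsilon+Y_t
\le\gamma(2K+2+8\log m)+Y_t .
\end{equation}

\begin{lemma}[Repair]\label{lem:repair}
The quantity $\E[\ind{\cG}\sum_tY_t]$ is at most $KT$. It is also at most
\[
2K^2JW+3K\gamma T+\Gamma/\gamma+(1+\bar\omega)mM+K^2(2+\log T)H .
\]
\end{lemma}
\begin{proof}
The first bound follows from $Y_t\le K$. We prove the second in three steps.

\emph{Step 1: reduction to the floor.} Work on $\cG$, and put $G_t:=(\lambda_t-2\gamma-z_{kt})^+$. Each $i\in U_t$ has $\mu_i\ge z_{kt}-w_t(x_i)$. Apply this to the nonzero terms of $Y_t$. Use $w\le\gamma+w^2/\gamma$ for members of $A_{t-1}$, and $w\le1$ for the others. This gives
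\begin{equation}\label{eq:Y}
Y_t\le KG_t+K\gamma+\frac1\gamma\sum_{i\in A_{t-1}}w_t(x_i)^2+|U_t\setminus A_{t-1}| .
\end{equation}

\emph{Step 2: $K$ good applicants restore the floor.} Let the cycle containing $t$ start in period $\tau$ and have bar $b$. Let $S_t$ be the $K$ best applicants of periods $\tau,\dots,t$, and let $\nu_t$ be their lowest mean. If there are fewer than $K$ such applicants, put $S_t:=\emptyset$ and $\nu_t:=0$. We claim that on $\cG$,
\begin{equation}\label{eq:G}
G_t\le2\gamma+\sum_{i\in S_t}h_i+\int_0^{\mu^*}\ind{\nu_t<v\le b-2\gamma}\,dv .
\end{equation}
Assume $G_t>0$. Then \eqref{eq:bar} gives $b_{kt}=b$ and $z_{kt}<b-2\gamma$. The integral is at least $\lambda_t-2\gamma-\nu_t$. If $S_t$ is empty, the claim follows from $z_{kt}\ge0$.

Otherwise, apply Lemma~\ref{lem:ratchet} at step $k(\tau-1)$ with $\epsilon=2\gamma$. It shows that
\begin{equation}\label{eq:start}
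\text{at least $m-K$ members of $U_{\tau-1}$ have }\LCB\ge b-2\gamma .
\end{equation}
These members score above $z_{kt}$ throughout the cycle. If all $K$ members of $S_t$ did so too, the floor would exceed $z_{kt}$. So some $i\in S_t$ has score at most $z_{kt}$.

A worker who is scored by the $\LCB$ has width at most $\max\{h_i,2\gamma\}$. Under either scoring, the score of $i$ is thus at least $\mu_i-h_i-2\gamma$. Hence $z_{kt}\ge\nu_t-h_i-2\gamma$, which proves \eqref{eq:G}.

\emph{Step 3: good applicants arrive soon.} Fix $v\in(0,\mu^*)$ and write $p=p(v)>0$. Let $Q(v)$ count the periods $t$ with $\nu_t<v\le b-2\gamma$, where $b$ is the bar in period $t$. We show that
\begin{equation}\label{eq:Q}
\E[\ind{\cG}Q(v)]\le2JK\min\Big\{\frac1{kp},\frac Tm\Big\}.
\end{equation}
Consider a cycle that starts in period $\tau$, and note that $k(\tau-1)$ is a stopping time. Let $N$ be the number of further applicants needed to see $K$ with mean at least $v$, continuing the i.i.d.\ sequence past $kT$ if necessary. The cycle contributes at most $N/k$ to $Q(v)$, and $\E[N\mid\cF_{k(\tau-1)}]=K/p$. Hence $\E Q(v)\le JK/(kp)$.

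If $m<2K$, then also $Q(v)\le T\le2KT/m$, and \eqref{eq:Q} follows. Let $m\ge2K$. By \eqref{eq:start}, the cycle contributes on $\cG$ only if at least $m/2$ applicants before period $\tau$ had mean at least $v$. This event belongs to $\cF_{k(\tau-1)}$. Markov's inequality, applied to all $kT$ applicants, bounds its probability by $2kTp/m$. Each cycle therefore contributes at most
\[
\frac{2kTp}m\cdot\frac K{kp}=\frac{2KT}m
\]
in expectation. This proves \eqref{eq:Q}.

Now sum \eqref{eq:G} over $t$. Lemma~\ref{lem:top} with $r=K$, together with \eqref{eq:Q}, gives
\[
\E\Big[\ind{\cG}\sum_tG_t\Big]\le2\gamma T+K(2+\log T)H+2JKW .
\]
Substitute this into \eqref{eq:Y}, and use \eqref{eq:Gamma} and \eqref{eq:fric}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The shortfall on $\cG^c$ contributes at most $mT\,\Prob(\cG^c)\le1$. On $\cG$, we use Lemma~\ref{lem:decomp} and \eqref{eq:shallow}. The applicants in $A_t^*$ satisfy the hypothesis of Lemma~\ref{lem:top} with $r=m$. Together with \eqref{eq:fric} and Lemma~\ref{lem:repair}, this gives
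\begin{align*}
\Regret(T)\le{}&1+(1+c+2\bar\omega)mM+(m+K^2)(2+\log T)H\\
&+\gamma T(5K+2+8\log m)+\Gamma/\gamma+\min\{KT,2K^2JW\}.
\end{align*}
Insert Lemma~\ref{lem:H}. The stated bound follows from $m+K^2\le2mK^2$, $2+\log T=O(\Lambda)$, and $M=O(J\Lambda\log(kT))$. For $\gamma=\sqrt{m\Gamma/T}$ we have $1/\gamma\le\sqrt T$, so $K$ is at most doubly logarithmic in $T$. This yields \eqref{eq:main}.\qed

\section{Proof of the Bound for Arbitrary Markets}\label{app:arb}
Let $\gamma=\infty$ and $P:=\max_tP_t$. Every applicant has tolerance $2^{-\rho}\le1/T$, so $\sum_ih_i\le k$.

Suppose that after some step in period $t$, the target has $r$ members of width above $\epsilon$. For each $j\ge1$, at least $r-kj$ of them applied by period $t-j$. At least $r-kj-P$ of them were therefore in $A_{t-j}$, and their widths in period $t-j+1$ exceeded $\epsilon$. By \eqref{eq:Gamma},
\[
\Gamma\ge\epsilon^2\sum_{j\ge1}(r-P-kj)^+\ge\frac{\epsilon^2}{2k}\big((r-P-k)^+\big)^2 .
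\]
So Lemma~\ref{lem:ratchet} applies with $q=P+k+\sqrt{2k\Gamma}/\epsilon$. On $\cG$, splitting the integral at $1/m$,
\[
\sum_{i\in U_t}(\lambda_t-\mu_i)^+\le\int_0^1\min\Big\{m,\,P+k+\frac{\sqrt{2k\Gamma}}\epsilon\Big\}d\epsilon
\le1+P+k+\sqrt{2k\Gamma}\log m .
\]
Lemmas~\ref{lem:conf} and~\ref{lem:decomp} now give $\E D_t\le2\E P+2k+2+\sqrt{2k\Gamma}\log m$.

It remains to bound $\E P$. We have $P_t\le\sum_{i\le kt}\ind{\omega_i\ge t-t(i)+1}$. These indicators are independent. By Markov's inequality, their means sum to at most $a:=k\bar\omega(1+\log T)$. Hence $\E e^{P_t}\le e^{2a}$. By Jensen's inequality, $\E P\le\log\sum_t\E e^{P_t}\le\log T+2a$. This proves Theorem~\ref{thm:arb}.\qed

\section{Proof of Lower Bounds}
All instances below have zero delays. We ignore the cost of offers, which can only increase regret.

\medskip\noindent{\bf Proof of Proposition~\ref{prop:lower}(i).}
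Let $a:=mW_0/(2T)\le1/2$ and $n:=\min\{d-2,m\}\ge\min\{d,m\}/3$. An applicant is \emph{standard}, with mean $a/2$, with probability $63m/(kT)$. There are $n$ \emph{rare} types, each of probability $1/(kT)$. All other applicants are \emph{fillers} with mean $0$. Outputs equal their means.

In instance $0$, all rare types have mean $0$. Instance $j$ differs only in that rare type $j$ has mean $a$. In every instance $\|\theta\|\le1$ and $W\le aT/m\le W_0$.

Let $\tau_j$ be the first period in which type $j$ applies, and let $F_j:=\{T/4<\tau_j\le T/2\}$. Then $\Prob(F_j)\ge\frac34(1-e^{-1/5})\ge\frac18$. Let $B_j\subset F_j$ be the event that, in addition, the firm employs a worker of type $j$ in period $\tau_j$. No output of type $j$ has been seen before that decision, so $\Prob(B_j)$ is the same in instances $0$ and $j$.

\emph{Case 1: $\Prob(B_j)\le1/16$ for some $j$.} Consider instance $j$. The event $F_j\setminus B_j$ has probability at least $1/16$. Given this event, type $j$ never applies again with probability at least $1/4$. The shortfall is then at least $a/2$ in at least $T/2$ periods. The regret is at least $aT/256=mW_0/512$.

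\emph{Case 2: $\Prob(B_j)>1/16$ for all $j$.} Consider instance $0$, and let $L:=\lfloor T/(4096m)\rfloor\ge T/(8192m)$. Call $j$ \emph{isolated} if periods $\tau_j,\dots,\tau_j+L-1$ contain exactly one applicant who is not a filler. By a union bound over pairs of applicants,
\[
\Prob(F_j,\ j\text{ is not isolated})\le kT\cdot\frac1{kT}\cdot kL\cdot\frac{64m}{kT}\le\frac1{64}.
\]
The number $Z$ of standard applicants up to period $T/4$ is binomial with mean at least $15m$. Thus $\Prob(Z<m)\le e^m\E e^{-Z}\le e^{m-15m(1-1/e)}\le1/64$.

So, with probability at least $1/32$, the event $B_j$ occurs, $j$ is isolated, and $Z\ge m$. For the $L$ periods starting at $\tau_j$, the firm then has at most $m-1$ standard workers while the benchmark has $m$. Isolation makes these intervals disjoint for different $j$. The regret is at least $nLa/64\ge2^{-20}nW_0$.\qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:lower}(ii).}
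We adapt the argument of \citet{auer}. Types are uniform, and outputs are Gaussian with variance $1$. In instance $0$ all means are $0$. In instance $j$, type $j$ instead has mean $\Delta:=\frac14\sqrt{d/(mT)}$.

Let $N_j\le mT$ count the outputs observed from type $j$, and choose $j$ with $\E_0N_j\le mT/d$. The Kullback--Leibler divergence between the laws of the history in instances $0$ and $j$ is $\Delta^2\E_0N_j/2\le1/32$. By Pinsker's inequality, $\E_jN_j\le mT(\frac13+\frac18)$.

The expected number of periods that end before $m$ workers of type $j$ have applied is at most $md/k\le T/4$. The benchmark therefore earns at least $\frac34\Delta mT$. The regret is at least $\frac7{24}\Delta mT\ge\sqrt{dmT}/14$.\qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:lower}(iii).}
We use Theorem 24.1 of \citet{ls}. It concerns the linear bandit with action set $[-1,1]^r$, standard Gaussian noise, and $n$ rounds. It states that every policy has regret at least $e^{-2}r\sqrt n/8$ for some parameter $\vartheta\in\{\pm n^{-1/2}\}^r$.

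Take $r=d-1$ and $n=mT$. Let the features be $(1,u/\sqrt r)/\sqrt2$, with $u$ uniform on $\{\pm1\}^r$, and let $\theta=(1/\sqrt2,\sqrt{2r}\,\vartheta)$. Since $4d^2\le mT$, we have $\|\theta\|\le1$, and the means $\frac12+\langle\vartheta,u\rangle$ lie in $[0,1]$.

A hiring policy yields a bandit policy. Simulate the applicants, play the vector $u$ of each active worker, and report the reward plus $\frac12$ as the output. For a vacancy, play any action and discard the reward. Consequently, for some $\vartheta$,
\[
mT\mu^*-\E\sum_t\mu(A_t)\ge e^{-2}(d-1)\sqrt{mT}/8>2 .
\]
The benchmark earns $m\mu^*$ per period once $m$ copies of the best feature vector have applied. Its expected total is thus at least $mT\mu^*-m^22^{d-1}/k\ge mT\mu^*-\frac12$. The claim follows.\qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:arb}.}
Outputs are Gaussian with variance $1$. In the first $\lceil m/k\rceil$ periods, all applicants have one type of mean $1/2$. Next come $n$ applicants of each of $r$ test types, where $rn\le m$. Test type $j$ has mean $\frac12+s_j\Delta$, with unknown sign $s_j$. All later applicants have one type of mean $0$.

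Let $t_1\le2\lceil m/k\rceil$ be the last period with a test applicant. Then $D_t\ge D_{t_1}$ for $t\ge t_1$. If $A_{t_1}$ contains $N_j$ workers of test type $j$, then
\[
D_{t_1}\ge\Delta\sum_{j=1}^r\big[(n-N_j)\ind{s_j=1}+N_j\ind{s_j=-1}\big].
\]
Before choosing $A_{t_1}$, the firm sees at most $\ell:=n(\lceil rn/k\rceil-1)$ outputs of each test type. By Pinsker's inequality, flipping $s_j$ changes the law of $N_j$ by at most $\Delta\sqrt\ell$ in total variation. If $\Delta\sqrt\ell\le1/2$, averaging over the signs shows that some sign vector has $\E D_{t_1}\ge\Delta rn/4$.

First take $r=1$, $n=\min\{m,k\}$, and $\Delta=1/2$. Then $\ell=0$, and the bound is $\min\{m,k\}/8$. Next take $r=d-2$, $n=\lfloor m/r\rfloor$, and $\Delta=\frac12\min\{1,\sqrt{rk}/m\}$. Then $\ell\le m^2/(rk)$ and $rn\ge m/2$, so the bound is at least $\min\{m,\sqrt{rk}\}/16$. The larger of the two bounds proves the claim.\qed

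\medskip\noindent{\bf Proof of Proposition~\ref{prop:naive}.}
Types $j=0,\dots,m$ have means $1-j/(4m)$. They arrive in this order, in blocks of $m$ applicants, and all later applicants have type $m$. The first block fills the vacancies. We show by induction that each applicant of block $j\ge1$ replaces a worker of type $j-1$.

The first applicant of the block does so because its index is infinite. Suppose that $i$ have done so, where $1\le i<m$. Type $j$ then has $n=i(i+1)/2\le m^2/2$ observations. Type $j-1$ has $m(m+1)/2+\sum_{l=1}^i(m-l)\ge2n$ observations. The two bonuses differ by at least
\[
(1-2^{-1/2})\sqrt{\log T/n}\ge\frac{\sqrt2-1}m>\frac1{4m},
\]
so the next applicant also replaces a worker of type $j-1$. After $m(m+1)$ periods, every worker has mean $3/4$, while the benchmark has $m$ workers of mean $1$.\qed

\section{Proof of the Confidence Lemma}
Theorem 2 of \citet{abbasi} applies to adaptively chosen features with conditionally $1$-sub-Gaussian noise and $\|\theta\|\le1$. It states that, with probability at least $1-\delta$, the ridge estimate $\hat\theta$ and its design matrix $V$ satisfy, at all sample sizes,
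\[
\sqrt{(\hat\theta-\theta)^\top V(\hat\theta-\theta)}\le1+\sqrt{\log\det V+2\log(1/\delta)} .
\]
Here $\log\det V_t\le d\Lambda$. In the linear model, take $\delta=1/(1+mT)$ and apply the Cauchy--Schwarz inequality. In the type model, apply the result in dimension one to each type, with $\delta=1/(d(1+mT))$. In both cases, with probability at least $1-1/(mT)$, all unprojected intervals contain the true means. Projecting onto an interval that contains the mean preserves this property, so $\Prob(\cG^c)\le1/(mT)$.

The determinant more than doubles between the starts of successive cycles. There are therefore at most $1+d\Lambda/\log2\le3d\Lambda$ cycles.

Let period $t$ belong to the cycle that starts at $\tau$. Then $V_t\succeq V_\tau$ and $\det V_t\le2\det V_\tau$, which together imply $V_t\preceq2V_\tau$. Projection does not increase widths, so $w_t(x)^2\le8\beta^2x^\top V_t^{-1}x$. With $V_0:=I$, the inequality $1-y\le-\log y$ applied to eigenvalues gives
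\[
\sum_{i\in A_{t-1}}x_i^\top V_t^{-1}x_i=\operatorname{tr}\big(I-V_t^{-1}V_{t-1}\big)\le\log\det V_t-\log\det V_{t-1}.
\]
Summing over $t$ proves \eqref{eq:Gamma} and completes the proof of Lemma~\ref{lem:conf}.\qed

\end{document}
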